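# A SHORT PROOF OF CONCENTRATION WITH UNBOUNDED LOSSES FOR TRANSDUCTIVE LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Transductive learning draws its training set without replacement from a fixed population, so its risk bounds rest on concentration for suprema of dependent sums. A recent paper states two such inequalities, for sub-Gaussian and sub-exponential classes, each with a Gaussian tail at every deviation level. We show that both are false in that generality, and we give an elementary proof of a corrected version. It keeps the original hypotheses and constants up to an explicit deviation level. Beyond that level we obtain tails whose order of decay is optimal. The proof consists of an inequality for a single draw, iterated with Hölder's inequality. It uses no prior concentration theorem.

## 1 INTRODUCTION

Much of learning theory depends on bounding the supremum of an empirical process by its mean plus a small deviation. For independent samples and bounded functions, the basic result is Talagrand's inequality [16], later sharpened and simplified through the entropy method [4, 7, 8]. Unbounded functions are treated by truncation in [1, 2] and by martingale comparison in [11].

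In transductive learning [18], the sample is drawn without replacement. [5] developed Rademacher bounds for this model, and [17] carried the inequality of [4] over to it by Hoeffding's reduction [6]. Further inequalities for bounded classes appear in [13, 20]. The main results of [3], its Theorems 1 and 2, replace the uniform bound on the class by an Orlicz norm.

The shortest earlier route we know to a result of this type combines Hoeffding's reduction with Theorem 4 of [1], and [3] follows it. That theorem depends on three others: Talagrand's inequality in the form of [7], the Hoffmann-Jørgensen inequality, and Talagrand's Orlicz norm estimate for sums [15], [9, Theorem 6.21]. Its tail bound must then be converted into a moment generating function (MGF) bound before the reduction applies.

In this paper, we bound the MGF directly and need none of these steps. **Theorems 1 and 2 of [3] are false as stated, so we prove a correction rather than the printed statements.** Section 2 fixes the setting. Section 3 gives the counterexample and the corrected inequalities, and Section 4 derives a generalization bound. The Appendix contains complete proofs.

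Our contributions are the following:

- We give a self-contained proof of a concentration inequality for sampling without replacement under an Orlicz norm condition, with explicit constants. Its only tools are calculus and the inequalities of Markov, Jensen and Hölder.
- We recover both inequalities of [3] on an explicit range of deviations, and show that neither holds for all deviations.
- We determine the worst-case decay for large deviations $\epsilon$. The exponent has order $\epsilon$ for sub-exponential classes and order $\epsilon\sqrt{\log\epsilon}$ for sub-Gaussian classes.

## 2 PRELIMINARIES FOR TRANSDUCTIVE LEARNING

A set $\boldsymbol X_N$ of $N$ points with deterministic labels is fixed. A uniformly random subset of size $m$ is the training set, and the other $u=N-m$ points form the test set. For a parameter $\mathbf w\in\mathcal W$, we write $\hat R_m(\mathbf w)$, $R_u(\mathbf w)$ and $R_N(\mathbf w)$ for the averages of the loss $\ell(\mathbf w;\mathbf x)\ge0$ over the training set, the test set and $\boldsymbol X_N$. Logarithms are natural, and $x_+=\max\{x,0\}$.

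**Definition 1** (Orlicz norm). *For $\alpha\in\{1,2\}$ and a real random variable $Y$, let*
$$\|Y\|_{\psi_\alpha}=\inf\{K>0:\ \mathbb E\exp(|Y/K|^\alpha)\le2\}.$$

**Remark 1.** The cases $\alpha=2$ and $\alpha=1$ measure sub-Gaussian and sub-exponential tails. They satisfy $\|Y\|_{\psi_1}\le2\|Y\|_{\psi_2}$. Indeed, if $\mathbb Ee^{Y^2}\le2$, then $|y|/2\le y^2/2+1/8$ and Jensen's inequality give $\mathbb Ee^{|Y|/2}\le e^{1/8}\sqrt2<2$.

## 3 CONCENTRATION INEQUALITIES WITH UNBOUNDED LOSSES

We keep the notation of [3]. The population $\mathcal C$ has $N$ elements and $1\le m\le N$. The sample $X_1,\dots,X_m$ is drawn uniformly from $\mathcal C$ with replacement, and $X_1',\dots,X_m'$ without replacement. The class $\mathcal F$ is nonempty and countable, and consists of functions $f:\mathcal C\to\mathbb R$ with $\mathbb Ef(X_1)=0$. As in [3], $\sup_f|f(c)|$ is finite for each $c\in\mathcal C$. Put
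$$Q_m=\sup_{f\in\mathcal F}\sum_{i=1}^mf(X_i),\qquad Q_m'=\sup_{f\in\mathcal F}\sum_{i=1}^mf(X_i'),\qquad \sigma^2=\sup_{f\in\mathcal F}\mathbb Ef(X_1)^2,$$
$$H(c)=\sup_{f\in\mathcal F}f(c),\qquad M=\max_{i\le m}H(X_i),\qquad K_\alpha=\|M\|_{\psi_\alpha}.$$
Note that $\mathbb EQ_m\ge0$. We exclude the trivial class $\{0\}$, so that $K_\alpha>0$. The envelope $H$ has no absolute value, exactly as in [3].

Let
$$V_2=16(1+\beta)m\sigma^2+8C^2K_2^2,\qquad V_1=16(1+\beta)m\sigma^2+48C^2K_1^2,$$
and let $A_2=6$, $A_1=2$. Theorems 1 and 2 of [3] are the cases $\alpha=2$ and $\alpha=1$ of the following assertion: for positive constants $\eta$, $\beta$ and $C=C(\eta,\beta)$, and for every $\epsilon>0$,
$$\mathbb P\{Q_m'-(1+\eta)\mathbb EQ_m\ge\epsilon\}\le A_\alpha\exp(-\epsilon^2/V_\alpha).\tag{1}$$
A single function refutes it.

**Proposition 1** (Counterexample). *Let $\alpha\in\{1,2\}$, $m\ge3$ and $N=m^3$. There is a class with one element such that $\mathbb EQ_m=0$, $m\sigma^2\le1$, $K_\alpha\le2$, and*
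$$\mathbb P\{Q_m'\ge\epsilon_m\}\ge e^{-3m\log m}\qquad\text{for }\ \epsilon_m=\tfrac12m(\log m)^{1/\alpha}.$$
*Hence, whatever the constants $\eta,\beta,C$, inequality (1) fails for large $m$.*

Our main result is the following replacement. By Remark 1 it covers both kinds of classes.

**Theorem 1** (Concentration without replacement). *For $0<\lambda\le1/K_1$,*
$$\log\mathbb Ee^{\lambda Q_m'}\le4^{\lambda K_1}\Big(\lambda\,\mathbb EQ_m+\lambda K_1+\frac{\lambda^2m\sigma^2}{2}\Big).\tag{2}$$
*Consequently, for all $\eta\in(0,1]$ and $\epsilon>0$,*
$$\mathbb P\{Q_m'-(1+\eta)\mathbb EQ_m\ge\epsilon\}\le2\exp\Big(-\min\Big\{\frac{\epsilon^2}{4m\sigma^2+8K_1^2},\ \frac{\eta\epsilon}{4K_1}\Big\}\Big),\tag{3}$$
*and for each $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$Q_m'\le(1+\eta)\mathbb EQ_m+2\sqrt{m\sigma^2\log\frac2\delta}+\frac{4K_1}{\eta}\log\frac2\delta.\tag{4}$$

**Corollary 1** (Theorems 1 and 2 of [3], corrected). *Let $\alpha\in\{1,2\}$, $\eta,\beta>0$ and $C\ge2/\min\{\eta,1\}$. For every $\epsilon>0$,*
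$$\mathbb P\{Q_m'-(1+\eta)\mathbb EQ_m\ge\epsilon\}\le2\exp\Big(-\min\Big\{\frac{\epsilon^2}{V_\alpha},\ \frac{\epsilon}{4CK_\alpha}\Big\}\Big).$$
*In particular, (1) holds whenever $\epsilon\le V_\alpha/(4CK_\alpha)$.*

**Remark 2.** The proof of Theorem 2 in [3] imposes $\epsilon\le12CK_1$, a condition missing from the statement. Our range contains that one, since
$$\frac{V_1}{4CK_1}=12CK_1+\frac{4(1+\beta)m\sigma^2}{CK_1}.$$
The proof of Theorem 1 in [3] applies the argument of [1], which is valid for $\alpha\le1$, at $\alpha=2$. For independent sums, the obstruction to doing so is known [15, 2].

One could instead read (1) as allowing $C$ to depend on $m$ and $\mathcal F$. Under that reading, Corollary 1 proves it for all $\epsilon$, because $V_\alpha/(4CK_\alpha)\ge2CK_\alpha$ exceeds every value of $Q_m'$ once $C$ is large.

For sub-Gaussian classes, the same lemmas give a better far tail.

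**Theorem 2** (Large deviations for classes of sub-Gaussian functions). *Let $\mu=\mathbb EQ_m+K_2$ and $v=m\sigma^2+4K_2\mu$. For every $\epsilon>0$,*
$$\mathbb P\{Q_m'\ge\mu+\epsilon\}\le\exp\Bigg(-\frac{\epsilon}{4K_2}\sqrt{\log\Big(1+\frac{\epsilon^2K_2^2}{9v^2}\Big)}\Bigg).$$

**Remark 3.** The lower bound in Proposition 1 equals $e^{-6\epsilon_m}$ when $\alpha=1$. When $\alpha=2$ and $\log m\ge4$, it is at least $\exp(-6\epsilon_m\sqrt{\log\epsilon_m})$. Thus the exponents in Theorems 1 and 2 have the best possible order of growth in $\epsilon$.

**Remark 4.** The main step is Lemma 2, which compares the logarithm of the MGF with $\kappa\lambda\mathbb EQ_m$ for a factor $\kappa\ge1$. For one draw, it follows because $e^x-\kappa x$ decreases until $e^x=\kappa$. Below that level, the supremum can be replaced by one fixed member of the class, which costs only a variance. Above it, the supremum is replaced by the envelope. Bounded and unbounded values are thus handled in one line.

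Several ingredients have earlier sources. Passing from one coordinate to a product measure by induction is the method of [12, 16]. The closest work in this respect is [14], which derives deviation bounds for suprema from infimum-convolution inequalities for general functions. Trapping an increment of the supremum between one centered function and an upper bound is used within the entropy method in [4]. Carrying arbitrary offsets from one coordinate to the next is familiar from the contraction principle [9, Theorem 4.12], and a related Gaussian comparison appears in [19]. What we add is the one-draw inequality (5), which we have not found in the literature, and the resulting direct proof.

## 4 GENERALIZATION BOUNDS FOR TRANSDUCTIVE LEARNING

Let $u\ge1$, let $\mathcal W$ be countable, and suppose that $\sup_{\mathbf w}\ell(\mathbf w;\mathbf x)$ is finite for each $\mathbf x\in\boldsymbol X_N$. Define $Q_m$, $\sigma^2$ and $K_1$ for the class $\{R_N(\mathbf w)-\ell(\mathbf w;\cdot):\mathbf w\in\mathcal W\}$ on $\boldsymbol X_N$, and put $E_m=\mathbb EQ_m/m$.

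**Corollary 2.** *For $\eta\in(0,1]$ and $\delta\in(0,1)$, with probability at least $1-\delta$, every $\mathbf w\in\mathcal W$ satisfies*
$$R_u(\mathbf w)-\hat R_m(\mathbf w)\le\frac Nu\Bigg((1+\eta)E_m+2\sqrt{\frac{\sigma^2\log(2/\delta)}{m}}+\frac{4K_1\log(2/\delta)}{\eta m}\Bigg).$$

**Remark 5.** This replaces the two uniform bounds derived in Section 4.2 of [3]. Apart from constants, the only change is that the Orlicz term carries $\log(2/\delta)$ instead of its square root. The excess risk and graph neural network bounds of [3] involve further arguments, and we make no claim about them.

## 5 CONCLUSION

We proved concentration for suprema under sampling without replacement from an inequality for one draw. The Gaussian bounds stated in [3] hold up to an explicit deviation level but not at all levels. For large deviations, the same argument gives the optimal order of decay for sub-exponential and for sub-Gaussian classes.

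## REFERENCES

[1] Radosław Adamczak. A tail inequality for suprema of unbounded empirical processes with applications to Markov chains. *Electronic Journal of Probability*, 13:1000–1034, 2008.

[2] Radosław Adamczak and Dominik Kutek. On Orlicz spaces satisfying the Hoffmann-Jørgensen inequality. arXiv:2310.04163, 2023.

[3] Anonymous. Improved risk bounds with unbounded losses for transductive learning. Manuscript under double-blind review.

[4] Olivier Bousquet. A Bennett concentration inequality and its application to suprema of empirical processes. *Comptes Rendus Mathématique*, 334(6):495–500, 2002.

[5] Ran El-Yaniv and Dmitry Pechyony. Transductive Rademacher complexity and its applications. *Journal of Artificial Intelligence Research*, 35:193–234, 2009.

[6] Wassily Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301):13–30, 1963.

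[7] Thierry Klein and Emmanuel Rio. Concentration around the mean for maxima of empirical processes. *Annals of Probability*, 33(3):1060–1077, 2005.

[8] Michel Ledoux. Four Talagrand inequalities under the same umbrella. arXiv:1909.00363, 2019.

[9] Michel Ledoux and Michel Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[10] Kyle Luh and Nicholas Pippenger. Large-deviation bounds for sampling without replacement. *American Mathematical Monthly*, 121(5):449–454, 2014.

[11] Antoine Marchina. Concentration inequalities for suprema of unbounded empirical processes. *Annales Henri Lebesgue*, 4:831–861, 2021.

[12] Bernard Maurey. Some deviation inequalities. *Geometric and Functional Analysis*, 1:188–197, 1991.

[13] Bartłomiej Polaczyk. Concentration bounds for sampling without replacement and Hoeffding statistics. arXiv:2301.03096, 2023.

[14] Paul-Marie Samson. Infimum-convolution description of concentration properties of product probability measures, with applications. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 43(3):321–338, 2007.

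[15] Michel Talagrand. Isoperimetry and integrability of the sum of independent Banach-space valued random variables. *Annals of Probability*, 17(4):1546–1570, 1989.

[16] Michel Talagrand. New concentration inequalities in product spaces. *Inventiones Mathematicae*, 126(3):505–563, 1996.

[17] Ilya Tolstikhin, Gilles Blanchard, and Marius Kloft. Localized complexities for transductive learning. In *Conference on Learning Theory*, pp. 857–884, 2014.

[18] Vladimir Vapnik. *Statistical Learning Theory*. Wiley, 1998.

[19] Richard A. Vitale. The Wills functional and Gaussian processes. *Annals of Probability*, 24(4):2172–2178, 1996.

[20] Yingzhen Yang. Even sharper bounds for transductive learning and its applications. arXiv:2609.28459, 2026.

## A ADDITIONAL LEMMATA

The first lemma is Hoeffding's reduction [6] in the form used by [17]. We include a coupling proof, in the spirit of [10].

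**Lemma 1.** *For $\lambda>0$, we have $\mathbb Ee^{\lambda Q_m'}\le\mathbb Ee^{\lambda Q_m}$.*

*Proof of Lemma 1.* Given $X_1,\dots,X_m$, choose $S$ uniformly among the $m$-element subsets of $\mathcal C$ that contain them. The joint law is invariant under permutations of $\mathcal C$. Hence $S$ is a uniform $m$-element subset, and given $S$, each $X_i$ is uniform on $S$. Therefore
$$\sup_f\sum_{c\in S}f(c)=\sup_f\mathbb E\Big[\sum_{i=1}^mf(X_i)\,\Big|\,S\Big]\le\mathbb E[Q_m\mid S].$$
The left side has the law of $Q_m'$, and Jensen's inequality finishes the proof. □

**Lemma 2** (Comparison of the MGF with the mean). *For $\lambda>0$ and $\kappa\ge1$,*
$$\log\mathbb Ee^{\lambda Q_m}\le\kappa\lambda\,\mathbb EQ_m+m\Delta,\qquad\text{where }\ \Delta=\frac{\kappa\lambda^2\sigma^2}{2}+\mathbb E\big(e^{\lambda H(X_1)}-\kappa\big)_+.$$

*Proof of Lemma 2.* We may assume that $\mathcal F$ is finite. The general case follows by taking increasing finite subclasses, since passing to a subclass does not increase $\Delta$.

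*One draw.* Write $X=X_1$. We claim that for all real numbers $(a_f)_{f\in\mathcal F}$,
$$\log\mathbb E\exp\Big(\max_f\big(a_f+\lambda f(X)\big)\Big)\le\mathbb E\max_f\big(a_f+\kappa\lambda f(X)\big)+\Delta.\tag{5}$$
Adding a constant to all $a_f$ shifts both sides equally, so assume that $\max_fa_f=a_g=0$ with $g\in\mathcal F$. Put $D=\max_f(a_f+\lambda f(X))$ and $Y=\lambda g(X)$. Then $Y\le D\le\lambda H(X)$.

The function $x\mapsto\min\{e^x,\kappa\}-\kappa x$ is nonincreasing. Also $\min\{e^y,\kappa\}\le1+y+\kappa y^2/2$: Taylor's formula gives this for $y\le\log\kappa$, and beyond that point the left side is constant while the right side increases. Hence
$$\begin{aligned}
e^D-\kappa D&=\min\{e^D,\kappa\}-\kappa D+(e^D-\kappa)_+\\
&\le1+Y+\frac{\kappa Y^2}{2}-\kappa Y+\big(e^{\lambda H(X)}-\kappa\big)_+.
\end{aligned}$$
Since $\mathbb EY=0$ and $\mathbb EY^2\le\lambda^2\sigma^2$, we obtain
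$$\log\mathbb Ee^D\le\mathbb Ee^D-1\le\kappa\,\mathbb ED+\Delta.$$
Finally, $\kappa a_f\le a_f$ gives $\kappa D\le\max_f(a_f+\kappa\lambda f(X))$. This proves (5).

*Iteration.* Let $\mathbb E_k$ integrate over $X_k$ only, and let $\mathbb E_{>k}$ integrate over $X_{k+1},\dots,X_m$. For $0\le k\le m$, set
$$Z_k=\max_f\Big(\kappa\lambda\sum_{i\le k}f(X_i)+\lambda\sum_{i>k}f(X_i)\Big),\qquad L_k=\mathbb E\log\mathbb E_{>k}e^{Z_k}.$$
For $k\ge1$, fix all draws except $X_k$. Then (5) reads $\mathbb E_ke^{Z_{k-1}}\le\exp(\Delta+\mathbb E_kZ_k)$, so
$$\log\mathbb E_{>k}\mathbb E_ke^{Z_{k-1}}\le\Delta+\log\mathbb E_{>k}e^{\mathbb E_kZ_k}\le\Delta+\mathbb E_k\log\mathbb E_{>k}e^{Z_k}.$$
The last step is Hölder's inequality $\mathbb E_{>k}\prod_{c\in\mathcal C}G_c^{1/N}\le\prod_{c\in\mathcal C}(\mathbb E_{>k}G_c)^{1/N}$, where $G_c$ is $e^{Z_k}$ evaluated at $X_k=c$. Taking expectations gives $L_{k-1}\le\Delta+L_k$. Sum over $k$, and note that $L_0=\log\mathbb Ee^{\lambda Q_m}$ and $L_m=\kappa\lambda\mathbb EQ_m$. □

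The last lemma bounds the envelope term. It starts from a standard comparison of a sum of tails with the tail of a maximum, as in [15, Lemma 8].

**Lemma 3.** *Suppose that $K_\alpha=1$. Let $\lambda>0$ and $\kappa=4^\lambda$. Then*
$$m\,\mathbb E\big(e^{\lambda H(X_1)}-\kappa\big)_+\le\begin{cases}\kappa\lambda&\text{if }\alpha=1\text{ and }\lambda\le1,\\ \kappa\lambda e^{\lambda^2/4}&\text{if }\alpha=2.\end{cases}$$

*Proof of Lemma 3.* Let $s=\log4>1$. Since $\mathbb Ee^{|M|^\alpha}\le2$, Markov's inequality gives $\mathbb P\{M\le s\}\ge1/2$. The function $\varphi(x)=(e^{\lambda x}-\kappa)_+$ vanishes for $x\le s$. Thus
$$\sum_{i=1}^m\varphi(H(X_i))\,\mathbf 1\{H(X_j)\le s\text{ for all }j\ne i\}\le\varphi(M),$$
because at most one term is nonzero, and such a term equals $\varphi(M)$. With $U=(M-s)_+$, independence gives
$$m\,\mathbb E\varphi(H(X_1))\le2\,\mathbb E\varphi(M)=2\kappa\,\mathbb E(e^{\lambda U}-1).\tag{6}$$
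If $\alpha=1$ and $\lambda\le1$, convexity gives $e^{\lambda U}-1\le\lambda(e^U-1)\le\lambda e^{|M|}/4$. If $\alpha=2$, then
$$e^{\lambda U}-1\le\lambda Ue^{\lambda U}\le\lambda e^{\lambda^2/4}\,Ue^{U^2}\le\lambda e^{\lambda^2/4}\,e^{M^2}/4,$$
since $U\le e^U$, and $M^2=(U+s)^2\ge U^2+U+s$ when $U>0$. In both cases, insert the bound into (6) and use $\mathbb Ee^{|M|^\alpha}\le2$. □

## B PROOFS OF SECTION 3

*Proof of Proposition 1.* Choose $B\subset\mathcal C$ with $|B|=m$, and put
$$p=\frac{|B|}{N}=m^{-2},\qquad a=(\log m)^{1/\alpha},\qquad \mathcal F=\{a(\mathbf 1_B-p)\}.$$
Then $\mathbb EQ_m=0$ and $m\sigma^2\le ma^2p\le(\log m)^2/m\le1$.

We always have $|M|\le a$. Moreover, $|M|=ap\le1$ unless some $X_i$ lies in $B$, an event of probability at most $1/m$. Hence $\mathbb Ee^{|M|^\alpha}\le e+e^{a^\alpha}/m=e+1<4$. By Jensen's inequality, $\mathbb Ee^{|M/2|^\alpha}\le\mathbb Ee^{|M|^\alpha/2}\le2$, so $K_\alpha\le2$.

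The sample without replacement equals $B$ with probability $\binom Nm^{-1}\ge N^{-m}=e^{-3m\log m}$. On that event, $Q_m'=ma(1-p)\ge\epsilon_m$. Since $\epsilon_m\ge m/2$, inequality (1) would imply
$$\frac{m^2}{4\,\big(16(1+\beta)+192C^2\big)}\le3m\log m+\log6,$$
which is false for large $m$. □

*Proof of Theorem 1.* By scaling, assume that $K_1=1$. Lemmas 1, 2 and 3 with $\kappa=4^\lambda$ give (2).

For (3), let $V=4m\sigma^2+8$ and $\lambda=\min\{2\epsilon/V,\ \eta/2\}$. Then $4^\lambda\le2^\eta\le1+\eta\le2$. Using (2), $\mathbb EQ_m\ge0$ and $2\lambda\le\frac12+2\lambda^2$, we get
$$\log\mathbb Ee^{\lambda(Q_m'-(1+\eta)\mathbb EQ_m)}\le2\lambda+\lambda^2m\sigma^2\le\frac12+\frac{\lambda^2V}{4}\le\frac12+\frac{\lambda\epsilon}{2}.$$
Markov's inequality bounds the probability in (3) by $e^{1/2}e^{-\lambda\epsilon/2}\le2e^{-\lambda\epsilon/2}$, as required.

For (4), put $x=\log(2/\delta)>1/2$ and $\epsilon=2\sqrt{m\sigma^2x}+4x/\eta$. Then $\epsilon^2\ge4m\sigma^2x+16x^2\ge Vx$ and $\eta\epsilon/4\ge x$. The right side of (3) is therefore at most $\delta$. □

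*Proof of Corollary 1.* Since $\mathbb EQ_m\ge0$, replacing $\eta$ by $\eta'=\min\{\eta,1\}$ can only enlarge the event. Remark 1 gives $K_1\le K_1/\eta'\le CK_\alpha$. Hence $4m\sigma^2+8K_1^2\le V_\alpha$ and $\eta'/(4K_1)\ge1/(4CK_\alpha)$. Now apply (3) with $\eta'$. □

*Proof of Theorem 2.* By scaling, assume that $K_2=1$. For $\lambda>0$, put $\rho=4^\lambda e^{\lambda^2/4}$. Lemmas 1, 2 and 3 give
$$\log\mathbb Ee^{\lambda Q_m'}\le\rho\Big(\lambda\mu+\frac{\lambda^2m\sigma^2}{2}\Big).$$
From $\lambda\log4\le1+\lambda^2/2$ we get $\rho\le3e^{3\lambda^2/4}$. From $\log4+\lambda/4\le2+\lambda^2/2$ we get $\log\rho\le2\lambda e^{\lambda^2/4}$. Thus $\rho-1\le\rho\log\rho\le6\lambda e^{\lambda^2}$, and
$$\log\mathbb Ee^{\lambda(Q_m'-\mu)}\le\lambda^2e^{\lambda^2}\Big(6\mu+\frac32m\sigma^2\Big)=\frac32v\lambda^2e^{\lambda^2}.\tag{7}$$
Choose $\lambda>0$ with $e^{3\lambda^2}-1=\epsilon^2/(9v^2)$. Then
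$$\lambda^2e^{2\lambda^2}\le(e^{\lambda^2}-1)e^{2\lambda^2}\le\frac{\epsilon^2}{9v^2},$$
so the right side of (7) is at most $\lambda\epsilon/2$. Markov's inequality bounds the probability by $e^{-\lambda\epsilon/2}$. The claim follows because $2\sqrt3\le4$. □

## C PROOFS OF SECTION 4

*Proof of Corollary 2.* The functions $R_N(\mathbf w)-\ell(\mathbf w;\cdot)$ are centered on $\boldsymbol X_N$, and for this class $Q_m'=m\sup_{\mathbf w}(R_N(\mathbf w)-\hat R_m(\mathbf w))$. The identity $NR_N=m\hat R_m+uR_u$ gives $R_u-\hat R_m=\frac Nu(R_N-\hat R_m)$. Multiplying (4) by $N/(um)$ proves the claim. □
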